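# Small Positive Controlled Linear Programs for Maximum Flow Have Many Stable Strategies

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the Controlled Linear Programming Problem of Björklund, Nilsson, Svensson, and Vorobyov, each constraint bounds a variable by an affine function with nonnegative coefficients. We ask what it costs to express Maximum Flow in this form. The capacities must also enter with nonnegative coefficients, and the system must be bounded above and feasible at zero capacities.

For bounded integer capacities we give an exact formulation of nearly linear size. Our main theorem says that small size is always paid for in local optima. Take any formulation of size at most $2^{\sqrt n/\log^4 n}$ that is exact on bipartite networks with $n$ vertices per side and 0/1 capacities. On almost every perfect matching it has $2^{\Omega(\sqrt n/\log^4 n)}$ stable strategies, whose solutions lie in different connected components of the feasible region. The bound is unconditional and allows arbitrary nonnegative real coefficients and cyclic dependencies.

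The theorem extends to approximate formulations. On these networks, the best approximation ratio of a polynomial-size formulation in which stability implies optimality lies between $\sqrt n/\log^5 n$ and $4\sqrt n$.

## Contents

1. Introduction
2. Positive Formulations
3. Barriers and Stability
4. Random Vertex Covers
5. Rounding
6. Descending Barriers
7. Counting Stable Strategies
8. Two Small Formulations
9. Applications
10. Conclusions

## 1 Introduction

Take an optimization problem whose optimum can only grow when its data grow, and try to write it down without negative coefficients. Two examples show what may happen.

**Paths and Flows.** The distances to a sink $t$ form the greatest solution of the system $z_u\le z_v+c_{uv}$, $z_t\le 0$, which has one constraint per arc. The maximum flow is the greatest $z$ not exceeding the capacity of any cut. This system is positive too, but exponentially long. The usual short linear program for flows uses subtraction.

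Björklund, Nilsson, Svensson, and Vorobyov [3] study positive systems in which a controller keeps one constraint for each of his variables. Positivity lets him improve a selection by attractive switches until it is stable. In the systems that encode discounted and stochastic games, a stable selection is optimal. In [3, Section 12] the authors assert that Maximum Flow has no positive representation, pointing to the NP-hardness of a controlled flow problem. That argument gives no bound on the size of a representation.

This leaves several questions. Can auxiliary variables, cycles, and a controller shorten the list of cuts? If so, can stability still imply optimality? Does an approximate answer help? Our main question is quantitative: *how many local optima must a short positive description of Maximum Flow have?*

We answer these questions for systems that are bounded above and feasible at zero capacities. Short descriptions exist. A network with $N$ arcs and integer capacities at most $U$ has one of size $O(N\log(2NU))$ (Section 8.1).

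However, all short descriptions are bad for strategy improvement, already for bipartite matching with $n$ vertices per side (Theorem 2.3). Let the input graph be just a random perfect matching. With probability $1-o(1)$, an exact formulation of size at most $2^{\sqrt n/\log^4n}$ has $2^{\Omega(\sqrt n/\log^4n)}$ stable strategies with different solutions. If the size is polynomial, then attractive switches, started from any strategy admissible at zero capacities, never raise the output to $\sqrt n\log^5n$. The optimum is $n$. The same theorem determines, up to logarithmic factors, how well polynomial-size formulations without false optima can approximate the matching number (Section 9).

The closest earlier results concern acyclic computation. Razborov's monotone circuit bound for perfect matching [14] was raised to $2^{n^{1/3-o(1)}}$ by Cavalar, Göös, Riazanov, Sofronova, and Sokolov [4], and to $2^{\Omega(\sqrt n)}$ by Rao [13]. Pudlák [12] and Haken and Cook [8] proved lower bounds for monotone circuits over the reals. Hertrich and Stargalla [9] proved a $2^{\Omega(n)}$ bound for circuits that solve the assignment problem exactly using max, addition, and positive scalars. The monotone linear programs of Oliveira and Pudlák [11] express bipartite matching compactly, but allow negative coefficients on the variables.

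The circuit bounds do not carry over to controlled programs: by Section 8.1, there is no superpolynomial size bound to prove. Our proof uses Razborov's approximations for another purpose. We iterate an approximate version of the whole system and obtain a descending sequence of walls that cut the feasible region (Section 6). We then show that very many gaps between the walls contain feasible points (Section 7).

**Notations, Conventions.** Vectors are boldface and are compared coordinatewise. We write $\mathbf z<\mathbf u$ if the inequality is strict in *every* coordinate. The logarithm $\log$ is binary. A *graph* $G$ is a set of edges of $K_{n,n}$. Its set of endpoints is $V(G)$, and its matching number is $\nu(G)$. A *$p$-random* set contains each element independently with probability $p$. A random set $S$ is *$\pi$-spread* if $\Pr[Z\subseteq S]\le\pi^{|Z|}$ for all $Z$.

## 2 Positive Formulations

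Let $\mathbf z=(z_1,z_2,\dots)$ be a finite vector of variables and $\mathbf c\ge\mathbf 0$ a vector of capacities. We call $z_1$ the *output*.

**Definition 2.1 (Positive Formulation)** *A positive formulation consists of a set of controlled variables and a finite system of constraints*
$$z_v\le \mathbf a^T\mathbf z+\mathbf b^T\mathbf c+\gamma,\qquad \mathbf a,\mathbf b\ge\mathbf 0,\quad\gamma\in\mathbb R,$$
*with at least one constraint for each variable. Its size is the number of constraints plus the total number of nonzero entries in the vectors $\mathbf a,\mathbf b$.* □

For fixed $\mathbf c$ this is an instance of the Controlled LP-Problem, and we use the terminology of [3]. A *pure strategy* keeps one constraint for each controlled variable and all constraints for the other variables. A *mixed strategy* keeps a convex combination in place of one constraint. A strategy is *admissible* if the resulting polyhedron is nonempty. Its *optimal solution* maximizes $\mathbf 1^T\mathbf z$ over that polyhedron. A switch is *attractive* if the new right-hand side exceeds the old one at the current optimal solution. An admissible strategy without attractive switches is *stable*.

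Let $F_v(\mathbf z,\mathbf c)$ be the maximum of the right-hand sides for $z_v$ if $z_v$ is controlled, and their minimum otherwise. The *feasible region*
$$\mathcal P(\mathbf c)=\{\mathbf z:\mathbf z\le F(\mathbf z,\mathbf c)\}$$
is the union of the polyhedra of all strategies. It grows with $\mathbf c$.

**Proviso.** The region $\mathcal P(\mathbf 0)$ is nonempty, and $\mathcal P(\mathbf c)$ is bounded above for all capacities under consideration. □

Since $F$ is continuous and nondecreasing, $\mathcal P(\mathbf c)$ is closed and contains the coordinatewise maximum of any two of its points. Hence it has a greatest point $\mathbf z^*(\mathbf c)$. Likewise, the optimal solution of an admissible strategy is the greatest point of its polyhedron. The *value* of the formulation is $\operatorname{val}(\mathbf c)=z_1^*(\mathbf c)$. Any nonnegative linear target, such as the sum of all variables, can be made the output by adding one variable.

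Our lower bound uses only one network: $K_{n,n}$, joined to a source and a sink by unit arcs. We identify a graph $G$ with its 0/1 vector of capacities, so that the maximum flow is $\nu(G)$.

**Definition 2.2** *Let $\alpha\ge1$. A formulation is $\alpha$-faithful with threshold $\theta$ if $\operatorname{val}(G)\ge\theta$ whenever $\nu(G)\ge n/4$, and $\operatorname{val}(G)<\theta$ whenever $\nu(G)<n/(4\alpha)$.* □

A formulation has *ratio* $\alpha$ if $\nu(G)/\alpha\le\operatorname{val}(G)\le\nu(G)$ for all $G$. It is then $\alpha$-faithful with threshold $n/(4\alpha)$. An exact formulation has ratio $\alpha$ for every $\alpha\ge1$.

Here is the main result. Its proof occupies Sections 3–7.

**Theorem 2.3** *Let $n$ be sufficiently large, let $1\le\alpha\le\sqrt n/\log^5n$, and put*
$$w=\left\lfloor\frac{\sqrt n}{\alpha\log^3n}\right\rfloor .$$
*Consider a positive formulation of size at most $2^{w/3}$ that satisfies the Proviso and is $\alpha$-faithful with threshold $\theta$. For all but an $o(1)$ fraction of the perfect matchings $X$, the instance with capacities $X$ has the following properties.*

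1. *It has more than $2^{w/(20\log n)}$ pure stable strategies whose optimal solutions form a chain and lie in pairwise different connected components of $\mathcal P(X)$.*
2. *The lowest of these solutions has output less than $\theta$, although $\operatorname{val}(X)\ge\theta$.*
3. *No sequence of attractive switches reaches output $\theta$ or more from a pure or mixed strategy that is admissible for the empty graph.*

*The $o(1)$ term depends only on $n$.*

The solutions in the chain have different values of the target $\mathbf 1^T\mathbf z$. We do not claim that their outputs all differ. The statements about exact formulations in Section 1 are the cases $\alpha=1$ and $\alpha=\sqrt n/\log^5n$.

Throughout Sections 4–7, the numbers $n,\alpha,w$ are as in the theorem, so $w\ge\log^2n-1$. We put
$$p=\frac1{32\alpha},\qquad\varepsilon=n^{-4w},\qquad\delta=\frac1{\sqrt{\log n}},\qquad\beta=2^{-w/4}.$$

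## 3 Barriers and Stability

Gawlitza and Seidl [7] use strategy improvement to compute least solutions of monotone equations. We need an elementary form of the underlying fact that improvement cannot pass certain upper bounds.

**Definition 3.1** *A vector $\mathbf u$ is a barrier for $G$ if some $\mathbf z\in\mathcal P(G)$ satisfies $\mathbf z\le\mathbf u$, and every such $\mathbf z$ satisfies $\mathbf z<\mathbf u$.* □

**Lemma 3.2** *Let $\mathbf u$ be a barrier for $G$.*

1. *A connected subset of $\mathcal P(G)$ with a point below $\mathbf u$ lies entirely below $\mathbf u$.*
2. *The greatest feasible point below $\mathbf u$ is the optimal solution of a pure stable strategy.*
3. *If the polyhedron of a strategy has a point below $\mathbf u$, then all optimal solutions reached from this strategy by attractive switches lie below $\mathbf u$.*

**Proof.** Within $\mathcal P(G)$, the closed condition $\mathbf z\le\mathbf u$ is equivalent to the open condition $\mathbf z<\mathbf u$. This gives the first claim.

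The feasible points below $\mathbf u$ form a nonempty closed set that is closed under maxima, so there is a greatest one, $\mathbf z<\mathbf u$. If $z_v<F_v(\mathbf z,G)$, we could raise $z_v$ slightly and stay feasible and below $\mathbf u$. Hence $\mathbf z=F(\mathbf z,G)$. For each controlled variable select a constraint with the largest right-hand side at $\mathbf z$. The resulting polyhedron contains $\mathbf z$. It lies below $\mathbf u$ by the first claim, and therefore below $\mathbf z$. Thus $\mathbf z$ is its optimal solution, and no switch is attractive.

Attractive switches keep the previous optimal solution feasible. The third claim now follows from the first by induction. □

## 4 Random Vertex Covers

Let $C$ be a $p$-random set of vertices, and let $Y$ consist of all edges with an endpoint in $C$. Since $\nu(Y)\le|C|$ and $\mathbb E|C|=n/(16\alpha)$, Markov's inequality gives
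$$\Pr[\nu(Y)<n/(4\alpha)]\ge3/4. \tag{1}$$
We show that $Y$ is nevertheless as rich in small subgraphs as any well spread random graph.

**Theorem 4.1** *Let $\mathcal F$ be a family of graphs with at most $2w$ edges each. Suppose some $(11/n)$-spread random graph contains a member of $\mathcal F$ with probability at least $\delta$. Then $Y$ contains a member of $\mathcal F$ with probability at least $1-\varepsilon$.*

This plays the role of the matching sunflower lemma of [4] and the spread matching lemma of [13]. We need it for small covers, and give a proof from the following known result.

**Theorem 4.2 (Spread Lemma [1, 6]; see [10] for this form)** *There is an absolute constant $B\ge1$ with the following property. Let $k\ge2$ and $0<\rho\le1/2$. Let $S$ be a random subset of a finite set that always has at most $k$ elements and is $\rho/(B\log k)$-spread. Then, with probability at least $9/10$, a $\rho$-random set contains a possible value of $S$.* □

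The same conclusion holds when the elements are sampled with individual probabilities $p_i\in(0,1/2]$, provided that
$$\Pr[Z\subseteq S]\le\prod_{i\in Z}\frac{p_i}{2B\log k}\qquad\text{for all }Z. \tag{2}$$
To see this, let $\rho=\min p_i$ and make $\lfloor p_i/\rho\rfloor\ge p_i/(2\rho)$ copies of element $i$. Replacing each element of $S$ by an independent random copy gives a $\rho/(B\log k)$-spread set. A $\rho$-random set contains a copy of $i$ with probability at most $p_i$.

The next lemma is a one-sided concentration inequality, in the manner of Talagrand [16].

**Lemma 4.3** *Let $\mathcal D$ be a nonempty family of vertex sets, closed under taking subsets, and let $W$ be $(p/2)$-random. The least number of vertices whose deletion puts $W$ in $\mathcal D$ has expectation at most $-\ln\Pr[C\in\mathcal D]$.*

**Proof.** Use induction on the ground set, the empty case being trivial. Fix a vertex $v$, and on the remaining vertices put $\mathcal D_0=\{A:A\in\mathcal D\}$ and $\mathcal D_1=\{A:A\cup\{v\}\in\mathcal D\}$. As $\mathcal D_1\subseteq\mathcal D_0$, we can write the probabilities of $\mathcal D_0$ and $\mathcal D_1$ under $p$-sampling as $e^{-\phi}$ and $e^{-\phi-\Delta}$, with $0\le\Delta\le\infty$.

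When $v\in W$, we may delete $v$ and aim for $\mathcal D_0$, or keep $v$ and aim for $\mathcal D_1$. By induction, the expected number of deletions is at most $\phi+(p/2)\min(1,\Delta)$. On the other hand,
$$-\ln\Pr[C\in\mathcal D]=\phi-\ln\bigl(1-p(1-e^{-\Delta})\bigr)\ge\phi+p(1-e^{-\Delta})\ge\phi+\frac p2\min(1,\Delta).\qquad\square$$

Now put
$$b=\lceil100\,w\ln n\rceil,\quad L=4B\log(3n),\quad a=2L/p,\quad r_0=10b^2L,\quad r=r_0a^2 .$$
Then $r=O(\alpha^2w^2\log^5n)=O(n/\log n)$.

**Lemma 4.4** *Let $1\le\ell\le2w$, and let $\mathcal G$ be a family of more than $r^\ell$ graphs with $\ell$ edges each. Some member has a proper subgraph $K$ such that $K\cup Y$ contains a member of $\mathcal G$ with probability at least $1-n^{-10w}$.*

**Proof.** For an edge set $K$ and a vertex set $H$, let $\mathcal G_{K,H}$ consist of the members $G$ with $K\subseteq G$ and $H\subseteq V(G)$. Choose $K,H$ maximizing $|\mathcal G_{K,H}|\,r_0^{|K|}a^{|H|}$. The maximum is at least $|\mathcal G|>r_0^\ell a^{2\ell}$. So $\mathcal G_{K,H}$ has at least two members, and $K$ is a proper subgraph of each.

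Let $G$ be uniform in $\mathcal G_{K,H}$. For an edge set $Z$ disjoint from $K$ and a vertex set $U$ disjoint from $H$, maximality gives
$$\Pr[Z\subseteq G,\ U\subseteq V(G)]\le r_0^{-|Z|}a^{-|U|}. \tag{3}$$
The set $H$ has at most $\ell$ vertices on each side. Thus $G\setminus K$ has an edge with both ends in $H$ with probability at most $\ell^2/r_0\le1/2$. Discard the members with such an edge. This at most doubles the bound (3).

Independently, *select* each vertex with probability $p/2$, *star* each vertex with probability $1/(10b)$, and *mark* each edge with probability $1/(10b^2)$. Say that a remaining member $G$ is *served* if:

- every vertex of $V(G)\setminus H$ is selected;
- every vertex outside $H$ that is joined to $H$ by an edge of $G\setminus K$ is starred;
- every edge of $G\setminus K$ disjoint from $H$ is marked.

These are at most $3\ell\le3n$ requirements. The requirements of a random remaining member include $k_1$ given selections, $k_2$ given stars, and $k_3$ given marks with probability at most
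$$2\,a^{-k_1}(\ell/r_0)^{k_2}r_0^{-k_3}.$$
This follows from (3) by summing over the at most $\ell^{k_2}$ choices of neighbors in $H$ for the starred vertices. For each choice, all the edges involved are distinct. Since $\ell\le b$, each of $1/a$, $\ell/r_0$, $1/r_0$ is at most the corresponding sampling probability divided by $L$. Hence (2) holds with $k=3n$, and some member is served with probability at least $9/10$.

Let $\mathcal D$ consist of the vertex sets that cover $G\setminus K$ for no $G\in\mathcal G_{K,H}$. Suppose that $\Pr[C\in\mathcal D]>n^{-10w}\ge e^{-b/10}$. Let $W$ be the set of selected vertices. By Lemma 4.3 and Markov's inequality, with probability at least $9/10$ there is a set $D$ with $|D|\le b$ and $W\setminus D\in\mathcal D$. Choose $D$ as a function of $W$ alone. It then contains a starred vertex, or both ends of a marked edge, with probability at most $2/10$.

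Consequently there is an outcome in which some $G$ is served, $W\setminus D\in\mathcal D$, and $D$ contains neither a starred vertex nor a marked edge. Consider an edge of $G\setminus K$. If it meets $H$, its other end is selected and starred, so that end lies in $W\setminus D$. Otherwise both ends are selected and the edge is marked, so at least one end lies in $W\setminus D$. Thus $W\setminus D$ covers $G\setminus K$, a contradiction.

Hence $C\notin\mathcal D$ with probability at least $1-n^{-10w}$, and in that case $K\cup Y$ contains a member. □

**Proof of Theorem 4.1.** We use the usual plucking argument [4, 14]. Keep only the minimal members of $\mathcal F$. While there are more than $r^\ell$ members with $\ell$ edges, for some $\ell\ge1$, add the graph $K$ of Lemma 4.4 and again keep only the minimal members. No graph is added twice, so there are at most $(n^2+1)^{2w}\le n^{6w}$ steps. Each step raises the probability that $Y$ contains a member by at most $n^{-10w}$. The total increase is at most $\varepsilon$.

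A graph that contains an original member also contains a final one. If the empty graph were not a final member, the spread graph would contain a member with probability at most $\sum_{\ell\ge1}(11r/n)^\ell=O(1/\log n)<\delta$. So the empty graph is a final member, and $Y$ contains it with probability one. □

## 5 Rounding

Let $X$ be a uniformly random perfect matching, and let $M$ be a uniformly random subset of $m=\lfloor n/3\rfloor$ of its edges. Both are $(3/n)$-spread, because $(n-k)!/n!\le(e/n)^k$. Given $M$, the set $X\setminus M$ is a uniform perfect matching of the remaining vertices, and is therefore $(5/n)$-spread.

A real function $g$ on graphs has *width* $k$ if
$$g(G)=\max\{g(A):A\subseteq G,\ |A|\le k\}\qquad\text{for all }G.$$
Such a function is nondecreasing. If $g_1,g_2$ have width $w$ and $\varphi$ is nondecreasing in both arguments, then $\varphi(g_1,g_2)$ has width $2w$. The following operation restores the width. It is a variant of the approximators for real gates in [8, 12].

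**Definition 5.1** *For $g$ of width $2w$, let $q_g(A)$ be the largest $q$ with $\Pr[g(A\cup Y)\ge q]\ge1-\varepsilon$. The rounding of $g$ is*
$$\hat g(G)=\max\{q_g(A):A\subseteq G,\ |A|\le w\}.$$
*Let $S$ be either $M$ or $X$. A possible value $G$ of $S$ is exceptional for $g$ if $\Pr[g(X)>\hat g(G)\mid S=G]\ge\delta$.* □

The function $\hat g$ has width $w$, and all its values are values of $g$. Rounding preserves order: $g\le g'$ implies $\hat g\le\hat g'$. If $G$ is not exceptional, then $g(G)\le\hat g(G)$, because $g(S)\le g(X)$.

**Lemma 5.2** *Let $g$ have width $2w$. Each of the following events has probability at most $2^{-w}$: that $\hat g(Y)>g(Y)$; that $M$ is exceptional for $g$; that $X$ is exceptional for $g$.*

**Proof.** If $\hat g(Y)>g(Y)$, then $g(A\cup Y)<q_g(A)$ for some $A$ with at most $w$ edges. The union bound gives probability at most $n^{3w}\varepsilon\le2^{-w}$.

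Now let $S$ be $M$ or $X$. Suppose that the event $\mathcal E$ that $S$ is exceptional has probability greater than $2^{-w}$. Choose an inclusion-maximal $A$ with
$$\Pr[A\subseteq S\mid\mathcal E]\ge(6/n)^{|A|}.$$
The empty set qualifies, so $A$ exists. The left-hand side is at most $2^w(3/n)^{|A|}$, so $|A|\le w$.

Condition on $\mathcal E$ and $A\subseteq S$. By maximality, $S\setminus A$ is now $(6/n)$-spread. Given $S$, the set $X\setminus S$ is still $(5/n)$-spread. Summing over the ways to split an edge set between these two, we find that $X\setminus A$ is $(11/n)$-spread.

With conditional probability at least $\delta$ we have $g(X)>\hat g(S)\ge q_g(A)$. Since $g$ has width $2w$, the graph $X\setminus A$ then contains a member of
$$\mathcal F=\{D:|D|\le2w,\ g(A\cup D)>q_g(A)\}.$$
Theorem 4.1 gives $\Pr[g(A\cup Y)>q_g(A)]\ge1-\varepsilon$. As $g$ takes finitely many values, this contradicts the choice of $q_g(A)$. □

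## 6 Descending Barriers

Fix a formulation as in Theorem 2.3. Let $T$ be an integer greater than every coordinate of every feasible point, for all graphs.

Choose $\eta>0$, with $1/\eta$ an integer, so that for every $G$ with $\nu(G)<n/(4\alpha)$,
$$\mathbf z^*(\emptyset)\le\mathbf z\le T\mathbf 1\ \text{ and }\ \mathbf z\le F(\mathbf z,G)+\eta\mathbf 1\quad\Longrightarrow\quad z_1<\theta. \tag{4}$$
Such an $\eta$ exists. Otherwise one of the finitely many graphs would have counterexamples for arbitrarily small $\eta$, and a limit point of these would be feasible with output at least $\theta$.

Define
$$F_v^+(\mathbf z,G)=\min\bigl\{T,\ \eta\lfloor F_v(\mathbf z,G)/\eta\rfloor+\eta\bigr\}.$$
Then $F^+\le F+\eta\mathbf 1$, and
$$\mathbf z\in\mathcal P(G),\ \ \mathbf z\le\mathbf u\quad\Longrightarrow\quad\mathbf z<F^+(\mathbf u,G). \tag{5}$$

The map $F^+$ is computed from the variables, the capacities, and constants by an acyclic circuit whose gates are nondecreasing functions of at most two arguments. It needs one gate per nonzero coefficient, at most one per constraint for the maxima and minima, and one output gate per variable. There are at most $2\cdot2^{w/3}\le2^{w/2}$ gates in all.

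We run this circuit on *functions* of the graph. Let $\mathbf h^0$ be the constant function $T\mathbf 1$. In step $t=0,1,\dots$, feed $h_v^t$ to the input for $z_v$, and the indicator of $e\in G$ to the input for $c_e$. At each gate, apply its operation pointwise and round the result. Let $\mathbf g^t$ be the vector of functions at the output gates before rounding, and $\mathbf h^{t+1}$ the vector after rounding. All the functions $h_v^t$ have width $w$.

**Lemma 6.1** *We have $\mathbf h^0\ge\mathbf h^1\ge\dots\ge\mathbf z^*(\emptyset)$ pointwise, and $\mathbf h^{t^*+1}=\mathbf h^{t^*}$ for some $t^*\ge1$.*

**Proof.** The map $\mathbf h^t\mapsto\mathbf h^{t+1}$ preserves order, and $\mathbf h^1\le T\mathbf 1$. So the sequence is nonincreasing. Suppose $\mathbf h^t\ge\mathbf z^*(\emptyset)$. Rounding preserves constant lower bounds, so the function at each gate is at least the value of that gate on the input $(\mathbf z^*(\emptyset),\emptyset)$. By (5), $\mathbf h^{t+1}\ge\mathbf z^*(\emptyset)$. Finally, all values of the $h_v^t$ are multiples of $\eta$ in a bounded interval, and there are finitely many graphs. □

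No bound on $t^*$ is needed, because we never take a union bound over all steps.

Call a possible value of $M$ or $X$ *$t$-regular* if it is exceptional for none of the functions rounded in step $t$. By Lemma 5.2, for each fixed $t$, each of $M$ and $X$ fails to be $t$-regular with probability at most $2^{w/2}2^{-w}=\beta^2$.

**Lemma 6.2** *Let $G$ be $t$-regular, and let $\mathbf z\in\mathcal P(G)$ satisfy $\mathbf z\le\mathbf h^t(G)$. Then*
$$\mathbf z<\mathbf g^t(G)\le\mathbf h^{t+1}(G)\le\mathbf h^t(G).$$
*In particular, $\mathbf h^t(G)$ is a barrier for $G$.*

**Proof.** No rounding in step $t$ lowers the value at $G$. Induction along the circuit gives $F^+(\mathbf h^t(G),G)\le\mathbf g^t(G)\le\mathbf h^{t+1}(G)$. Now apply (5) and Lemma 6.1. The point $\mathbf z^*(\emptyset)$ is feasible for $G$ and lies below $\mathbf h^t(G)$. □

**Lemma 6.3** *$\Pr[h_1^{t^*}(X)\ge\theta]<\delta$.*

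**Proof.** By (1) and Lemma 5.2, with probability at least $3/4-\beta^2>\varepsilon$, we have $\nu(Y)<n/(4\alpha)$ and no rounding in step $t^*$ raises the value at $Y$. In that case
$$\mathbf h^{t^*}(Y)=\mathbf h^{t^*+1}(Y)\le F^+(\mathbf h^{t^*}(Y),Y),$$
and (4) gives $h_1^{t^*}(Y)<\theta$. Thus $Y$ contains a member of $\{A:|A|\le w,\ h_1^{t^*}(A)\ge\theta\}$ with probability less than $1-\varepsilon$. By Theorem 4.1, $X$ contains one with probability less than $\delta$. The claim follows because $h_1^{t^*}$ has width $w$. □

## 7 Counting Stable Strategies

The last barrier already gives one stable strategy that is not optimal. To find many, we follow the points $\mathbf z^*(M)$, for $M\subseteq X$. All of them are feasible for $X$, and we show that the barriers pass them at many different times.

We first check that a rare property of $M$ usually stays rare when $X$ is revealed. The eigenvalue computation follows the method of Diaconis and Shahshahani [5].

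**Lemma 7.1** *If $\Pr[M\in\mathcal L]=\mu\le1/2$, then*
$$\mathbb E\bigl[\Pr[M\in\mathcal L\mid X]^2\bigr]\le\mu\,(2\mu)^{1/(3\log n)}.$$

**Proof.** Let $P$ be the Markov chain on perfect matchings that keeps $m$ random edges and rematches the other vertices uniformly. It is the average of the orthogonal projections associated with the conjugates of the subgroup $S_{n-m}$ of $S_n$. So it is positive semidefinite and acts as a scalar on each irreducible representation.

Let $f^\lambda$ be the number of standard Young tableaux of shape $\lambda$. By the branching rule [15], the scalar for $\lambda$ is the fraction of these tableaux that have $1,\dots,n-m$ in the first row. Its multiplicity in $P$ is $(f^\lambda)^2$.

Let $\bar\lambda$ be $\lambda$ without its first row, and let it have $d$ cells. The scalar is zero if $d>m$. Otherwise the number of tableaux in question is at most $\binom md f^{\bar\lambda}$. Also $f^\lambda\ge\binom{n-d}{d}f^{\bar\lambda}$: start the first row with $1,\dots,d$, and choose any $d$ of the other numbers for the lower rows. The scalar is therefore at most $(m/(n-d))^d\le2^{-d}$. The shapes with a given $d$ have total multiplicity at most $\binom nd^2d!\le n^{2d}$.

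For $j=\lceil2\log n\rceil+1$ we get
$$\operatorname{tr}P^j\le\sum_{d\ge0}n^{2d}2^{-dj}\le2.$$
The matrix $P^j$ is positive semidefinite with constant diagonal, so all its entries are at most $2/n!$.

Let $Q$ be the chain that extends an $m$-edge matching to a random perfect matching and then keeps $m$ random edges. Taking $j+1$ steps of $Q$ amounts to one extension, $j$ steps of $P$, and one restriction. Hence the transition probabilities of $Q^{j+1}$ are at most twice the uniform ones.

Assume $\mu>0$, and let $\chi$ be the indicator of $\mathcal L$. With inner products taken under the uniform distribution, the expectation in the lemma equals $\langle\chi,Q\chi\rangle$. The operator $Q$ is positive semidefinite, and Jensen's inequality in an eigenbasis gives
$$\bigl(\langle\chi,Q\chi\rangle/\mu\bigr)^{j+1}\le\langle\chi,Q^{j+1}\chi\rangle/\mu\le2\mu.$$
Finally, $j+1\le3\log n$. □

**Proof of Theorem 2.3.** Let $\tau(M)$ be the least $t$ with $\mathbf z^*(M)\not\le\mathbf h^t(M)$, or $\infty$ if there is none. Clearly $\tau(M)\ge1$. Since $z_1^*(M)\ge\theta$ and $h_1^{t^*}(M)\le h_1^{t^*}(X)$, Lemma 6.3 gives
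$$\Pr[\tau(M)\le t^*]>1-\delta.$$
If $\tau(M)=t+1$, then $M$ is not $t$-regular, by Lemma 6.2. So each finite value of $\tau(M)$ has probability at most $\beta^2$.

We can therefore choose times $0=t_0<t_1<\dots<t_J=t^*$ greedily so that each *layer*
$$\mathcal L_i=\{M:t_{i-1}<\tau(M)\le t_i\}$$
has probability at most $2\beta$, and each layer but the last has probability at least $\beta$. Then $J\le2/\beta$. Call $M$ or $X$ *good* if it is $t_i$-regular for all $i=1,\dots,J$. Each of them is good with probability at least $1-J\beta^2\ge1-2\beta$.

For good $X$, the vectors $\mathbf u^i=\mathbf h^{t_i}(X)$, $0\le i\le J$, form a nonincreasing sequence of barriers. For $i=0$ this follows from the choice of $T$, and otherwise from Lemma 6.2. Let $\mathbf z^i$ be the greatest point of $\mathcal P(X)$ below $\mathbf u^i$, and put
$$I(X)=\{i\ge1:\mathbf z^i\ne\mathbf z^{i-1}\}.$$
Put $I(X)=\emptyset$ if $X$ is not good. The points $\mathbf z^i$ form a chain. By Lemma 3.2 they are optimal solutions of pure stable strategies. Two distinct ones are separated by a barrier, so they lie in different components. We must show that $I(X)$ is usually large.

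Fix a good $M\in\mathcal L_i$. Since $\tau(M)\le t_i$, some coordinate $v$ satisfies
$$z_v^*(M)>h_v^{t_i}(M)\ge h_v^{t_i+1}(M).$$
The function $h_v^{t_i+1}$ is the rounding of $g_v^{t_i}$, and $M$ is not exceptional for $g_v^{t_i}$. Thus, with probability greater than $1-\delta$ over $X$ given $M$,
$$g_v^{t_i}(X)\le h_v^{t_i+1}(M)<z_v^*(M). \tag{6}$$
Suppose (6) holds and $X$ is good. The point $\mathbf z^*(M)$ belongs to $\mathcal P(X)$, so Lemma 6.2 and (6) imply $\mathbf z^*(M)\not\le\mathbf u^i$. But $\mathbf z^*(M)\le\mathbf h^{t_{i-1}}(M)\le\mathbf u^{i-1}$. Hence $i\in I(X)$. Adding the failure probabilities, we obtain
$$\Pr\Bigl[M\in\bigcup_{i\in I(X)}\mathcal L_i\Bigr]\ge1-2\delta-4\beta. \tag{7}$$

Let $k=2^{w/(20\log n)}$. By the Cauchy–Schwarz inequality and Lemma 7.1,
$$\begin{aligned}
\Pr\Bigl[|I(X)|\le k\text{ and }M\in\bigcup_{i\in I(X)}\mathcal L_i\Bigr]^2
&\le k\sum_i\mathbb E\bigl[\Pr[M\in\mathcal L_i\mid X]^2\bigr]\\
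&\le k\,(4\beta)^{1/(3\log n)}\le2\cdot2^{-w/(30\log n)}.
\end{aligned}$$
This is $o(1)$, since $w\ge\log^2n-1$. Together with (7) and Lemma 6.3, it shows that with probability $1-o(1)$ we have both $|I(X)|>k$ and $h_1^{t^*}(X)<\theta$.

For such an $X$, the points $\mathbf z^i$ give the first claim. The lowest of them lies below $\mathbf u^J=\mathbf h^{t^*}(X)$, which gives the second. For a strategy admissible for the empty graph, the polyhedron at capacities $X$ has a point below $\mathbf z^*(\emptyset)\le\mathbf u^J$. So the third claim follows from Lemma 3.2. □

## 8 Two Small Formulations

### 8.1 An Exact Formulation

We show that Theorem 2.3 is not vacuous. The construction adds a large multiple of one variable to a function and to its negative, which makes both nondecreasing. The idea is related to Berkowitz's removal of negations from circuits for slice functions [2].

**Theorem 8.1** *For every network with $N\ge1$ arcs and every integer $U\ge1$, there is a positive formulation of size $O(N\log(2NU))$ whose value is the maximum flow for all integer capacities in $[0,U]$. It satisfies the Proviso and has rational coefficients of polynomial length.*

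**Proof.** Consider a straight-line program with one real input $y$ that uses rational constants, addition, negation, positive rational multiples, max, and min. To each line $f$ we attach a number $L_f>0$ and two variables $f^+,f^-$. Their constraints refer only to $y$ and to earlier lines. For a given $y$, their greatest possible values will be $L_fy\pm f(y)$, attained simultaneously for all lines.

- For $f=y$, take $L_f=1$, $f^+\le2y$, and $f^-\le0$.
- For a constant $\gamma$, take $L_f=1$ and $f^\pm\le y\pm\gamma$.
- Negation exchanges the two variables. Sums and positive multiples are applied to both variables and to $L_f$.
- For $f=\max(f_1,f_2)$, take $L_f=\max(L_{f_1},L_{f_2})$ and $f^\pm\le f_i^\pm+(L_f-L_{f_i})y$ for $i=1,2$. Here $f^+$ is controlled and $f^-$ is not. A minimum is obtained from a maximum by negations.

Let $c$ be a capacity or zero. The positive constraint $y\le(f^-+c)/L_f$ can be satisfied exactly when $f(y)\le c$. With $y$ uncontrolled, we can thus impose any list of such conditions, including equations $f(y)=0$.

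To extract $D$ binary digits, put $y_D=y$ and, for $i=D-1,\dots,0$,
$$d_i=\min\{1,\max\{0,y_{i+1}-2^i+1\}\},\qquad y_i=y_{i+1}-2^id_i.$$
Impose $y_0=0$ and $\min(d_i,1-d_i)\le0$ for all $i$. These conditions hold exactly when $y$ is an integer in $[0,2^D)$, and then the $d_i$ are its digits.

Let $\kappa=\lceil\log(NU+1)\rceil$ and $D=(N+1)\kappa$. Read the digits as $N+1$ numbers of $\kappa$ bits: a leading number $\phi$, and a number $\phi_e$ for each arc. Impose flow conservation, net outflow $\phi$ at the source, and $\phi_e\le c_e$. The feasible values of $y$ are now the codes of the feasible integer flows of nonnegative value.

Finally, let the output be uncontrolled and write $z_1\le2^{-N\kappa}y$. A second digit extraction, with input $z_1$, forces it to be an integer in $[0,2^\kappa)$. Its greatest value is the greatest feasible $\phi$, which is the maximum flow by integrality.

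The zero flow is always feasible, and all variables are bounded above. There are $O(D)$ lines, and the numbers $L_f$ have $O(D^2)$ bits. □

### 8.2 An Approximate Formulation Without Control

A standard hashing argument shows that the range of $\alpha$ in Theorem 2.3 is best possible up to logarithmic factors.

**Theorem 8.2** *There is a positive formulation of size $O(n^3)$ and ratio $4\sqrt n$ that satisfies the Proviso and has no controlled variables.*

**Proof.** Take a prime $q$ with $\sqrt n\le q\le2\sqrt n$, and embed each side of $K_{n,n}$ in the affine plane $\mathbb F_q^2$. For each ordered pair of lines $\lambda,\lambda'$ write
$$z_{\lambda\lambda'}\le1,\qquad z_{\lambda\lambda'}\le\sum_{u\in\lambda,\ v\in\lambda'}c_{uv},$$
where $u$ is a left vertex and $v$ a right vertex. Bound the output by $\sum z_{\lambda\lambda'}/(q(q+1)^2)$.

Each of the $(q+1)^2$ pairs of directions sorts the edges of $G$ into a $q\times q$ table. Let $R$ be the number of occupied cells. Then $\operatorname{val}(G)$ is the average of $R/q$. One of the $q$ cyclic diagonals has at least $R/q$ occupied cells, and one edge from each of these cells gives a matching. Hence $\operatorname{val}(G)\le\nu$, where $\nu=\nu(G)$.

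Two edges of a maximum matching share a cell for exactly one pair of directions. So the average of $R$ is at least $\nu-\binom\nu2/(q+1)^2\ge\nu/2$. Therefore $\operatorname{val}(G)\ge\nu/(2q)\ge\nu/(4\sqrt n)$. □

## 9 Applications

### 9.1 When Stability Implies Optimality

**Corollary 9.1** *Let $n,\alpha,w$ be as in Theorem 2.3. An $\alpha$-faithful positive formulation satisfying the Proviso has size greater than $2^{w/3}$ in each of the following cases:*

1. *for every graph, every pure stable strategy attains the optimal output;*
2. *there are no controlled variables;*
3. *in every constraint, the coefficients of the variables sum to at most one.*

**Proof.** The first case contradicts claim 2 of the theorem. In the other cases $\mathcal P(G)$ is connected, which contradicts claim 1. In the second case it is convex. In the third, $\mathbf z^*(G)-t\mathbf 1$ is feasible for all $t\ge0$. The points $\max(\mathbf z,\mathbf z^*(G)-t\mathbf 1)$ then join $\mathbf z^*(G)$ to any feasible $\mathbf z$. □

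For $\alpha=\sqrt n/\log^5n$ the bound is superpolynomial. The formulation of Theorem 8.2 has a single strategy, which is optimal. Thus, in cases 1 and 2, the best ratio attainable in polynomial size lies between $\sqrt n/\log^5n$ and $4\sqrt n$.

### 9.2 Games and Circuits

The programs for discounted payoff games and stopping simple stochastic games in [3, Section 10] fall under case 3. Fix such a game, and let its rewards or sink payoffs be affine functions of the capacities with nonnegative coefficients. If the value of some vertex is $\alpha$-faithful, the game has $2^{\Omega(w)}$ edges, whatever its discount factor and probabilities. The same holds for mean payoff games. Their values are limits of normalized discounted values [17], and faithfulness on finitely many graphs survives a small perturbation after lowering $\theta$ slightly.

Monotone Boolean circuits also fall under case 3, with a controlled variable for each disjunction. For circuits detecting perfect matchings, Rao's bound [13] has the same exponent $1/2$ without our logarithmic loss. We do not improve that bound.

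## 10 Conclusions

The following problems remain open.

1. Must a polynomial-size exact formulation of bipartite matching have $2^{\Omega(n)}$ stable strategies with different solutions on some graph?
2. Theorem 8.1 needs bounded integer capacities. Is there a positive formulation of polynomial size that is exact for all nonnegative real capacities?
3. A switch that is not attractive may still be profitable, and may cross a barrier. Does Theorem 2.3 have an analogue for strategies that no single switch improves?
4. What is the best ratio of polynomial-size formulations with connected feasible regions on general networks?
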